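# Stochastic fictitious play and the logit value of discontinuous zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auctions, contests and elections are usually modelled with a continuum of actions and discontinuous rewards. A zero-sum game of this kind need not have a value. We prove that in every bounded semi-algebraic two-player zero-sum game, and in every uniform limit of such games, the average reward of logit stochastic fictitious play nevertheless converges almost surely when the players' noise levels vanish slowly and in a fixed ratio. The limit, which we call the logit value, depends only on the game and on this ratio. If the game has a value in absolutely continuous strategies, the empirical distributions become optimal. If it does not, each number strictly between the lower and upper values is the limit for exactly one ratio. With equal noise levels the Sion–Wolfe game has logit value $1/3$, and beliefs in a capped all-pay auction converge to a profile which is not an equilibrium under any tie-breaking rule. Outside our class of games, a single $C^1$ curve of discontinuities can destroy convergence.

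*JEL classification:* C72; C73; D83

*Keywords:* Stochastic fictitious play; Discontinuous games; Games without a value; Logit equilibrium; o-minimal structures

## 1. Introduction

When a game with continuous actions calls for mixed strategies, the reason is often a discontinuity: the higher bid wins, or the platform nearer the median does. Learning theory has little to say about such games. Stochastic fictitious play was introduced by Fudenberg and Kreps [14], and its convergence in finite zero-sum games was proved by Hofbauer and Sandholm [16]. Perkins and Leslie [19], building on the logit dynamic of Lahkar and Riedel [18], carried this result to intervals of actions, with Lipschitz rewards and a fixed noise level. Vanishing noise is treated by Benaïm and Faure [3] for finite games, and by Balandat et al. [2], who obtain convergence to Nash equilibrium in zero-sum games with uniformly continuous rewards.

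In these works the minimax theorem identifies the small-noise limit in advance. With discontinuities that theorem can fail, as Sion and Wolfe [24] showed with a piecewise constant game on the unit square. The literature has responded by restricting the discontinuities (Dasgupta and Maskin [9], Reny [20]), by admitting finitely additive strategies (see Flesch et al. [13]), or by making the tie-breaking rule part of the solution (Simon and Zame [22]). None of these approaches says what players who learn will earn, or whether their earnings settle down at all.

We answer this question for *tame* games, a class which contains all bounded semi-algebraic games, in any dimension, and their uniform limits. Our main result, Theorem 4.4, states that if the two noise levels vanish slowly with limiting ratio $\theta$, then the average reward converges almost surely to a number $V(\theta)$, the *logit value*. No equilibrium or value is assumed to exist.

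For semi-algebraic games and their uniform limits there is a dichotomy. If the game has a value in absolutely continuous strategies, then $V$ equals it and the empirical distributions become optimal (Theorem 5.2). Otherwise $V$ is a bijection onto the open interval between the lower and upper values (Theorem 3.8). In the second case the players compete to be closest to a discontinuity, and an arbitrarily small amount of noise decides the outcome. This case includes the Downsian model of elections and the all-pay auction with a bid cap.

The use of semi-algebraic geometry to exclude oscillation of values goes back to Bewley and Kohlberg [4], and was extended to o-minimal structures by Bolte et al. [5]. It does not apply directly here, because logit equilibria solve an infinite dimensional problem involving integrals. We replace a mixed strategy by a sample whose size does not depend on the noise, and then remove the integrals one coordinate at a time. The first step combines the variational approach to Sanov's theorem (Csiszár [8], Dupuis and Ellis [12]) with Vapnik–Chervonenkis theory. Karpinski and Macintyre [17] used sampling in a related way to approximate volumes.

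Section 2 sets out the model, and Section 3 constructs the logit value. Section 4 proves that stochastic fictitious play attains it, and Section 5 turns to the beliefs. Section 6 contains examples, including one which shows that tameness cannot be dropped. The longer proofs are in Appendices A–D.

## 2. Stochastic fictitious play with discontinuous rewards

Player $i\in\{1,2\}$ has a compact action set $A^i\subset\mathbb R^{m_i}$ of positive Lebesgue measure, with uniform distribution $\lambda^i$. Player 1 receives $r(x,y)$ and Player 2 receives $-r(x,y)$, where $r$ is bounded and Borel measurable. By rescaling rewards and noise together we may assume that $|r|\le1$. Strategies are Borel probability measures, and $r^i(\pi,\sigma)$ is the expected reward of Player $i$ from using $\pi$ against $\sigma$.

Write $\mathrm{KL}$ for relative entropy, and put $H(\pi):=\mathrm{KL}(\pi|\lambda^i)\in[0,\infty]$ for a strategy $\pi$ of Player $i$. We often use the Gibbs formula: for probability measures $\lambda,\pi$, a bounded Borel function $u$ and $\eta>0$,

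$$\int u\,d\pi-\eta\,\mathrm{KL}(\pi|\lambda)=\eta\log\int e^{u/\eta}d\lambda-\eta\,\mathrm{KL}(\pi|\pi_u),\tag{2.1}$$

where $\pi_u$ has $\lambda$-density proportional to $e^{u/\eta}$.

**Definition 2.1.** *The* logit response $L^i_\eta(\sigma)$ *is the strategy with density proportional to* $\exp\{r^i(\cdot,\sigma)/\eta\}$. *It is the unique maximiser in*

$$S^i_\eta(\sigma):=\max_\pi\{r^i(\pi,\sigma)-\eta H(\pi)\}=\eta\log\int e^{r^i(z,\sigma)/\eta}\,\lambda^i(dz).$$

*A* logit equilibrium *with noise levels* $\alpha,\beta>0$ *is a pair with* $\mu=L^1_\alpha(\nu)$ *and* $\nu=L^2_\beta(\mu)$.

The $\lambda^i$-density of a logit response is at most $e^{2/\eta}$, so $\eta H(L^i_\eta(\sigma))\le2$. Logit equilibria are the saddle points of the perturbed reward $r(\mu,\nu)-\alpha H(\mu)+\beta H(\nu)$. In the perturbed game the strategies $\mu$ and $\nu$ guarantee, respectively,

$$\underline G_{\alpha,\beta}(\mu):=-S^2_\beta(\mu)-\alpha H(\mu),\qquad \overline G_{\alpha,\beta}(\nu):=S^1_\alpha(\nu)+\beta H(\nu).$$

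The next fact is standard, and a proof is included in Appendix A.

**Proposition 2.2.** *There is a unique logit equilibrium* $(\mu^*,\nu^*)$. *If* $v(\alpha,\beta)$ *is its perturbed reward, then* $v(\alpha,\beta)=\max\underline G_{\alpha,\beta}=\min\overline G_{\alpha,\beta}$, *and*

$$\underline G_{\alpha,\beta}(\mu)+\alpha\,\mathrm{KL}(\mu|\mu^*)\le v(\alpha,\beta)\le\overline G_{\alpha,\beta}(\nu)-\beta\,\mathrm{KL}(\nu|\nu^*)$$

*whenever* $H(\mu),H(\nu)<\infty$.

Logit responses are absolutely continuous, so the natural benchmarks ignore null sets. Let $S^i_0(\sigma):=\operatorname{ess\,sup}r^i(\cdot,\sigma)$, and note that $S^i_\eta\le S^i_0$.

**Definition 2.3.** *The* essential lower and upper values *are*

$$v^-:=\sup_{\mu\ll\lambda^1}\{-S^2_0(\mu)\},\qquad v^+:=\inf_{\nu\ll\lambda^2}S^1_0(\nu).$$

*The game has an* essential value *if* $v^-=v^+$.

These are the maxmin and minmax in absolutely continuous strategies. Bounded densities are dense in $L^1$, so it is enough to consider strategies with $H<\infty$. Many applications, including all those in Section 6, satisfy the following condition.

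**(C)** Each $A^i$ is the closure of its interior, and $r^i(\cdot,\sigma)$ is continuous whenever $\sigma$ is absolutely continuous.

Under (C) the essential suprema in Definition 2.3 are maxima, so the classical maxmin and minmax lie in $[v^-,v^+]$. We assume (C) only where stated.

**Definition 2.4.** *A* noise schedule *is a deterministic, positive, non-increasing sequence* $(\eta_n)_{n\ge0}$ *such that* $n(1-\eta_{n+1}/\eta_n)\to\gamma$ *for some* $\gamma\in[0,1)$. *It is* slow *if* $\gamma=0$.

Every schedule satisfies $\eta_n=n^{-\gamma+o(1)}$, so $n\eta_n\to\infty$. Constant schedules are slow, as are $1/\log(n+2)$ and $\exp\{-\sqrt{\log(n+1)}\}$.

Player $i$ uses a schedule $\eta^i_n$ with exponent $\gamma^i$, and we write $\alpha_n=\eta^1_n$ and $\beta_n=\eta^2_n$. Fix $c>0$ and arbitrary initial beliefs $\sigma^i_0$. In *stochastic fictitious play* the actions $x^1_{n+1},x^2_{n+1}$ are drawn independently, given the past, from $\pi^1_n,\pi^2_n$, where

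$$\pi^i_n:=L^i_{\eta^i_n}(\sigma^{-i}_n),\qquad \sigma^i_n:=\frac{1}{n+c}\Big(c\,\sigma^i_0+\sum_{k=1}^n\delta_{x^i_k}\Big).$$

The average reward and the average strategies are

$$\rho_n:=\frac1n\sum_{k=1}^n r(x^1_k,x^2_k),\qquad \bar\pi^i_n:=\frac1n\sum_{k=0}^{n-1}\pi^i_k.$$

The strong law for bounded martingale differences, applied to a countable dense subset of $C(A^i)$, shows that almost surely

$$\int\varphi\,d\sigma^i_n-\int\varphi\,d\bar\pi^i_n\to0\quad\text{for all }\varphi\in C(A^i).\tag{2.2}$$

## 3. The logit value

### 3.1. Tame games

An *o-minimal structure* is a collection of subsets of Euclidean spaces with three properties. It contains the semi-algebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

Its members are called *definable*, as are functions whose graphs are members. A *definable family* is the family of fibres $C_u=\{z:(u,z)\in C\}$ of a definable set $C$. The structure is *polynomially bounded* if every definable function of one variable is $O(t^N)$ at infinity for some $N$. The semi-algebraic sets form such a structure, and the reader may take "definable" to mean "semi-algebraic" throughout.

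**Definition 3.1.** *The game is* tame *if, in some o-minimal structure, the action sets are definable and* $r$ *is a uniform limit of definable functions. It is* polynomially tame *if the structure can be chosen polynomially bounded.*

For example, on semi-algebraic action sets any finite sum $\sum_j g_j\mathbf 1_{C_j}$, with $g_j$ continuous on $A^1\times A^2$ and $C_j$ semi-algebraic, is polynomially tame. Call a definable function with finitely many values, all rational, a *step function*. By rounding, a tame reward is a uniform limit of step functions with values in $[-1,1]$.

We use two groups of known results.

**(T1)** Definable sets are Borel, and a set described by a first-order formula involving definable sets is definable. The members of a definable family of subsets of $[0,1]$ have a bounded number of components [10, Chapters 1 and 3]. Their length is therefore a definable function of the parameter.

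**(T2)** Every definable family is a Vapnik–Chervonenkis class [10, Chapter 5]. Hence, by [25, Sections 2.6 and 2.14], there is an integer $d$ such that the following hold for every probability measure $\mu$.

- (a) The family cuts out at most $k^d$ subsets of any set of $k\ge2$ points.
- (b) For $\delta\le1/2$ it has a $\delta$-net of at most $\delta^{-d}$ members in the pseudometric $\mu(C\triangle C')$.
- (c) The empirical measure $\hat\mu_k$ of $k$ independent draws from $\mu$ satisfies $\mathbb E\sup_u|\hat\mu_k(C_u)-\mu(C_u)|\le d/\sqrt k$.

Projections of Borel sets are universally measurable, so suprema over definable families cause no measurability difficulties [11, Chapter 5].

### 3.2. Existence of the limit

We first approximate $v(\alpha,\beta)$ by a finite dimensional integral, with an error that does not depend on the noise. For $z\in(A^1)^k$ let $\hat z:=k^{-1}\sum_j\delta_{z_j}$, and define

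$$w_k(\alpha,\beta):=\frac\alpha k\log\int_{(A^1)^k}\exp\Big\{-\frac k\alpha S^2_\beta(\hat z)\Big\}\,(\lambda^1)^{\otimes k}(dz).$$

**Lemma 3.2.** *If* $r$ *is a step function, there is a constant* $C$ *such that, for all* $k\ge1$ *and* $\alpha,\beta>0$,

$$v(\alpha,\beta)-C/\sqrt k\le w_k(\alpha,\beta)\le v(\alpha,\beta).$$

**Proof.** By (2.1), $w_k(\alpha,\beta)$ is the maximum, over probability measures $Q$ on $(A^1)^k$, of

$$-\int S^2_\beta(\hat z)\,Q(dz)-\frac\alpha k\,\mathrm{KL}\big(Q\,|\,(\lambda^1)^{\otimes k}\big).\tag{3.1}$$

Let $Q$ have marginals $Q_j$, with average $\mu$. Then $\mathrm{KL}(Q|(\lambda^1)^{\otimes k})\ge\sum_jH(Q_j)\ge kH(\mu)$. With $\nu=L^2_\beta(\mu)$, integrating the inequality $S^2_\beta(\hat z)\ge-r(\hat z,\nu)-\beta H(\nu)$ gives $\int S^2_\beta(\hat z)\,dQ\ge S^2_\beta(\mu)$. So (3.1) is at most $\underline G_{\alpha,\beta}(\mu)\le v(\alpha,\beta)$.

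For the lower bound take $Q=(\mu^*)^{\otimes k}$, whose relative entropy is $kH(\mu^*)$. We have

$$|S^2_\beta(\hat z)-S^2_\beta(\mu^*)|\le\sup_y|r(\hat z,y)-r(\mu^*,y)|.$$

By (T2)(c), applied to each level set of $r$, the right side has $Q$-mean at most $C/\sqrt k$, where $C$ depends only on $r$. So (3.1) is at least $v(\alpha,\beta)-C/\sqrt k$. □

Integration does not preserve definability, but it does preserve an approximate form of it. Let $U$ be definable and let $F(\eta,u)$ be a bounded function on $(0,\infty)\times U$ which is Borel in $u$. Call $F$ *regular* if for every $\varepsilon>0$ there are a step function $G$ on $(1,\infty)\times U$ and $\eta_0>0$ with

$$|F(\eta,u)-G(e^{1/\eta},u)|\le\varepsilon\quad\text{for all }u\in U,\ \eta<\eta_0.$$

**Lemma 3.3.** *Let* $A\subset\mathbb R^m$ *be compact and definable, with positive volume and uniform distribution* $\lambda$, *and let* $q>0$ *be rational. If* $F(\eta,u,z)$ *is regular on* $U\times A$, *then*

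$$F^\sharp(\eta,u):=q\eta\log\int_A\exp\{F(\eta,u,z)/(q\eta)\}\,\lambda(dz)$$

*is regular on* $U$. *A regular function of* $\eta$ *alone has a limit as* $\eta\to0$.

**Proof.** After an affine change of variables, $A\subset[0,1]^m$. Extend $F$ to the cube by a rational constant below $\inf F$. The extension is regular. Integrating over the cube in place of $A$ changes $F^\sharp$ by at most $q\eta\log(1/\operatorname{vol}A)$, which tends to zero uniformly in $u$. So we may assume that $A=[0,1]^m$. By Fubini's theorem, $F\mapsto F^\sharp$ is then the composition of $m$ operations of the same form, one for each coordinate. It therefore suffices to treat $A=[0,1]$.

Fix a rational $\varepsilon>0$, and let $G$ approximate $F$ within $\varepsilon$, with values $c_1,\dots,c_J$. Let $\ell_j(t,u)$ be the length of $\{z:G(t,u,z)=c_j\}$, and put

$$Z(t,u):=\sum_j\ell_j(t,u)\,t^{c_j/q}.$$

This function is definable, by (T1) and because the exponents are rational. For small $\eta$ and $t=e^{1/\eta}$, the number $F^\sharp(\eta,u)$ is within $\varepsilon$ of $q\log Z(t,u)/\log t$.

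The latter function lies between $\min c_j$ and $\max c_j$. For rational $a$ it is at least $a$ exactly when $Z(t,u)\ge t^{a/q}$, which is a definable condition. Rounding it down to a multiple of $\varepsilon$ thus gives a step function which approximates $F^\sharp$ within $2\varepsilon$.

Finally, a step function of $t$ alone is eventually constant, by o-minimality. So a regular function of $\eta$ alone satisfies the Cauchy criterion at $0$. □

**Theorem 3.4.** *In a tame game the* logit value

$$V(\theta):=\lim_{\eta\to0}v(\theta\eta,\eta)$$

*exists, locally uniformly in* $\theta\in(0,\infty)$. *The function* $V$ *is convex and continuously differentiable, with values in* $[v^-,v^+]$. *Either it is constant or* $V'<0$ *everywhere.*

**Proof.** Let $r$ be a step function and $\theta$ rational. Then $-r(\hat z,y)$ is a step function of $(z,y)$, so $S^2_\eta(\hat z)$ is regular by Lemma 3.3 with $q=1$. A second application, with $q=\theta/k$, shows that $w_k(\theta\eta,\eta)$ converges as $\eta\to0$. Since $k$ is arbitrary, Lemma 3.2 shows that $v(\theta\eta,\eta)$ converges. A uniform change of at most $\varepsilon$ in $r$ changes $v$ by at most $\varepsilon$, so the same holds for every tame $r$.

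By Proposition 2.2, $v$ is convex and non-increasing in $\alpha$, and concave in $\beta$. Finite convex functions which converge on a dense subset of an open interval converge locally uniformly [21, Theorem 10.8]. Thus $V$ exists everywhere, and is convex and non-increasing. Also $W(b):=V(1/b)=\lim_\eta v(\eta,b\eta)$ is concave.

The right and left derivatives of $W$ at $1/\theta$ are $-\theta^2V'(\theta-)$ and $-\theta^2V'(\theta+)$. Concavity of $W$ gives $V'(\theta+)\le V'(\theta-)$, and convexity of $V$ gives the reverse inequality. So $V$ is differentiable and, being convex, is $C^1$. If $V'(\theta)=0$, then $\theta$ minimises $V$ and $1/\theta$ maximises $W$, so $V$ is constant.

Lastly, $v(\alpha,\beta)\ge-S^2_0(\mu)-\alpha H(\mu)$ whenever $H(\mu)<\infty$. Hence $V\ge v^-$, and similarly $V\le v^+$. □

The number $v(\alpha,\beta)$ includes two entropy terms, which need not vanish with the noise. We show next that they cancel.

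**Lemma 3.5.** *Let* $r$ *be bounded and Borel, and let* $\alpha_n,\beta_n$ *be any positive sequences. Suppose that* $v(a\alpha_n,b\beta_n)\to F(a/b)$ *for* $(a,b)$ *near* $(1,1)$, *where* $F$ *is differentiable at* $1$. *If* $\underline G_{\alpha_n,\beta_n}(\mu_n)$ *and* $\overline G_{\alpha_n,\beta_n}(\nu_n)$ *tend to* $F(1)$, *then* $\alpha_nH(\mu_n)$ *and* $\beta_nH(\nu_n)$ *both tend to* $-F'(1)$.

**Proof.** Proposition 2.2 gives

$$v(a\alpha_n,\beta_n)\ge\underline G_{\alpha_n,\beta_n}(\mu_n)-(a-1)\alpha_nH(\mu_n).$$

So $(F(1)-F(a))/(a-1)$ is a lower bound for $\liminf\alpha_nH(\mu_n)$ when $a>1$, and an upper bound for $\limsup\alpha_nH(\mu_n)$ when $a<1$. Let $a\to1$.

For Player 2, argue in the same way from $v(\alpha_n,b\beta_n)\le\overline G_{\alpha_n,\beta_n}(\nu_n)+(b-1)\beta_nH(\nu_n)$. The derivative of $b\mapsto F(1/b)$ at $1$ is $-F'(1)$. □

In a tame game, if $\alpha_n,\beta_n\to0$ and $\alpha_n/\beta_n\to\theta\in(0,\infty)$, Theorem 3.4 gives the hypothesis on $v$ with $F(a)=V(a\theta)$. Applying the lemma to logit equilibria yields the following.

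**Corollary 3.6.** *In a tame game, let* $(\mu_n,\nu_n)$ *be the logit equilibria for noise levels* $\alpha_n,\beta_n\to0$ *with* $\alpha_n/\beta_n\to\theta\in(0,\infty)$. *Then* $r(\mu_n,\nu_n)\to V(\theta)$, *and both* $\alpha_nH(\mu_n)$ *and* $\beta_nH(\nu_n)$ *tend to* $-\theta V'(\theta)$.

### 3.3. The range of the logit value

A logit response can miss a profitable deviation which occupies a very small set. In polynomially tame games this can happen only against a strategy which is itself very concentrated.

**Proposition 3.7.** *In a polynomially tame game, for every* $\varepsilon>0$ *there is* $C_\varepsilon$ *such that*

$$S^i_0(\sigma)\le S^i_\eta(\sigma)+\varepsilon+C_\varepsilon\,\eta\,(1+H(\sigma))$$

*for* $i=1,2$, *all* $\eta>0$ *and all strategies* $\sigma$ *of the opponent.*

The proof is in Appendix B. For a step function it shows that almost every action has a set of substitutes of measure at least $\delta^N$, each of which earns the same reward against all but a proportion $\delta$ of the opponent's actions.

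**Theorem 3.8.** *If a polynomially tame game has no essential value, then* $V$ *is a strictly decreasing bijection from* $(0,\infty)$ *onto* $(v^-,v^+)$.

**Proof.** For $\theta\ge C_\varepsilon$ and $H(\mu)<\infty$, Proposition 3.7 gives

$$\underline G_{\theta\eta,\eta}(\mu)\le-S^2_0(\mu)+\varepsilon+C_\varepsilon\eta\le v^-+\varepsilon+C_\varepsilon\eta.$$

Hence $V(\theta)\to v^-$ as $\theta\to\infty$. Exchanging the players, $V(\theta)\to v^+$ as $\theta\to0$. So $V$ is not constant, and Theorem 3.4 completes the proof. □

## 4. Convergence of stochastic fictitious play

### 4.1. Measurable rewards

With discontinuous rewards the logit response need not be weakly continuous, so the stochastic approximation argument of [19] is unavailable. We use instead a two-sided form of the familiar potential calculation for exponential weights (see [6]), keeping the entropy term which regret bounds discard. Put $\rho^1_n=\rho_n$, $\rho^2_n=-\rho_n$ and

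$$K^i_n:=\frac1n\sum_{k=0}^{n-1}\eta^i_kH(\pi^i_k)\in[0,2].$$

Since $H$ is convex and the schedules are non-increasing,

$$\eta^i_nH(\bar\pi^i_n)\le K^i_n.\tag{4.1}$$

**Proposition 4.1.** *For any bounded Borel reward and any noise schedules, almost surely*

$$S^i_{\eta^i_n}(\bar\pi^{-i}_n)=\rho^i_n-(1-\gamma^i)K^i_n+o(1),\qquad i=1,2.$$

The proof is in Appendix A. For slow schedules the identity forces the average strategies to be nearly optimal in the current perturbed game.

**Proposition 4.2.** *For any bounded Borel reward and slow schedules, almost surely each of*

$$\underline G_{\alpha_n,\beta_n}(\bar\pi^1_n),\qquad\overline G_{\alpha_n,\beta_n}(\bar\pi^2_n),\qquad\rho_n-\alpha_nH(\bar\pi^1_n)+\beta_nH(\bar\pi^2_n)$$

*equals* $v(\alpha_n,\beta_n)+o(1)$.

**Proof.** Call the third quantity $J_n$, and let $d^i_n:=K^i_n-\eta^i_nH(\bar\pi^i_n)\ge0$. By Propositions 2.2 and 4.1,

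$$J_n+d^2_n+o(1)=\underline G_{\alpha_n,\beta_n}(\bar\pi^1_n)\le v(\alpha_n,\beta_n)\le\overline G_{\alpha_n,\beta_n}(\bar\pi^2_n)=J_n-d^1_n+o(1).$$

Hence $d^1_n,d^2_n\to0$, and the claim follows. □

In particular, the zero-sum theorem of Perkins and Leslie [19, Theorem 4.7] holds with no continuity assumption.

**Corollary 4.3.** *For any bounded Borel reward and constant noise levels, the beliefs almost surely converge weakly to the logit equilibrium.*

**Proof.** Propositions 2.2 and 4.2 give $\mathrm{KL}(\bar\pi^1_n|\mu^*)\to0$ and $\mathrm{KL}(\bar\pi^2_n|\nu^*)\to0$. Apply Pinsker's inequality and (2.2). □

### 4.2. Vanishing noise

We can now prove the main result.

**Theorem 4.4.** *Consider stochastic fictitious play in a tame zero-sum game, with slow schedules which tend to zero and satisfy* $\alpha_n/\beta_n\to\theta\in(0,\infty)$. *For all initial beliefs,*

$$\frac1n\sum_{k=1}^nr(x^1_k,x^2_k)\to V(\theta)\quad\text{almost surely.}$$

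**Proof.** By Theorem 3.4, the three quantities in Proposition 4.2 tend to $V(\theta)$. By Lemma 3.5, $\alpha_nH(\bar\pi^1_n)$ and $\beta_nH(\bar\pi^2_n)$ have the same finite limit. Hence $\rho_n\to V(\theta)$. □

## 5. Convergence of beliefs

Beliefs are atomic, so a player could in principle exploit the exact positions of past actions. The next lemma excludes this. Estimates of this type are known from the smoothed analysis of Haghtalab et al. [15], and Appendix C gives a direct proof.

**Lemma 5.1.** *In a tame game, with any noise schedules,* $\sup_z|r^i(z,\sigma^{-i}_n)-r^i(z,\bar\pi^{-i}_n)|\to0$ *almost surely.*

When there is an essential value the players learn optimal strategies, and the schedules need not be slow.

**Theorem 5.2.** *Let a polynomially tame game have essential value* $v_0$. *Suppose that the schedules tend to zero, with* $\alpha_n/\beta_n$ *bounded away from* $0$ *and* $\infty$. *Then almost surely*

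$$\rho_n\to v_0,\qquad\operatorname*{ess\,sup}_xr(x,\sigma^2_n)\to v_0,\qquad\operatorname*{ess\,inf}_yr(\sigma^1_n,y)\to v_0.$$

*Under* (C) *the same holds with the ordinary supremum and infimum, so for every* $\varepsilon>0$ *the beliefs eventually form an* $\varepsilon$*-Nash equilibrium.*

**Proof.** If $H(\mu)<\infty$, then $S^1_{\alpha_n}(\bar\pi^2_n)\ge-S^2_0(\mu)-\alpha_nH(\mu)$. So $\liminf S^1_{\alpha_n}(\bar\pi^2_n)\ge v_0$, and likewise $\liminf S^2_{\beta_n}(\bar\pi^1_n)\ge-v_0$. By Proposition 4.1,

$$S^1_{\alpha_n}(\bar\pi^2_n)+S^2_{\beta_n}(\bar\pi^1_n)=-(1-\gamma^1)K^1_n-(1-\gamma^2)K^2_n+o(1).$$

It follows that $K^1_n,K^2_n\to0$, that $S^1_{\alpha_n}(\bar\pi^2_n)\to v_0$, and that $\rho_n\to v_0$. Proposition 3.7 and (4.1) now give

$$v_0\le S^1_0(\bar\pi^2_n)\le S^1_{\alpha_n}(\bar\pi^2_n)+\varepsilon+C_\varepsilon\Big(\alpha_n+\frac{\alpha_n}{\beta_n}K^2_n\Big).$$

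Thus $S^1_0(\bar\pi^2_n)\to v_0$. Under (C), $S^1_0(\bar\pi^2_n)=\sup_xr(x,\bar\pi^2_n)$. Lemma 5.1 allows us to replace $\bar\pi^2_n$ by $\sigma^2_n$ in both statements. The argument for $\sigma^1_n$ is symmetric. □

Without an essential value the beliefs still converge, for generic continuous rewards or costs attached to each player's own action.

**Theorem 5.3.** *Fix a tame reward* $r$ *and* $\theta>0$. *There is a dense* $G_\delta$ *set of pairs* $(g,h)\in C(A^1)\times C(A^2)$ *with the following property. In the game* $r(x,y)+g(x)-h(y)$, *under any schedules as in Theorem 4.4, the beliefs almost surely converge weakly to a limit which depends only on the game and on* $\theta$.

**Proof.** These games are tame by the Stone–Weierstrass theorem. Let $\Phi(g,h)$ be the logit value at $\theta$. It is continuous in $(g,h)$, and by Proposition 2.2 it is convex in $g$ and concave in $h$.

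For $\varphi\in C(A^1)$, the set on which $t\mapsto\Phi(g+t\varphi,h)$ is differentiable at $0$ is

$$\bigcap_{j\ge1}\bigcup_{t>0}\big\{(g,h):\Phi(g+t\varphi,h)+\Phi(g-t\varphi,h)-2\Phi(g,h)<t/j\big\}.$$

This is a $G_\delta$ set. It is dense because a convex function of one variable has only countably many kinks. Intersect these sets over a countable dense set of $\varphi$, and with the corresponding sets for Player 2. By Baire's theorem the result is a dense $G_\delta$.

Take $(g,h)$ in this set. Adding $t\varphi$ to $g$ adds $t\int\varphi\,d\mu$ to $\underline G_{\alpha,\beta}(\mu)$. So Propositions 2.2 and 4.2 give, almost surely and for all real $t$,

$$\Phi(g+t\varphi,h)\ge\Phi(g,h)+\limsup_n\ t\int\varphi\,d\bar\pi^1_n.$$

Letting $t\to0$ from both sides shows that $\int\varphi\,d\bar\pi^1_n$ converges to the derivative at $0$, for each $\varphi$ in the countable dense set. Since $A^1$ is compact, $\bar\pi^1_n$ converges weakly to a measure determined by these derivatives. By (2.2), so does $\sigma^1_n$. Player 2 is treated in the same way. □

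## 6. Examples

In the Downsian model two candidates choose distances $x,y\in[0,1]$ from the median voter and the nearer one wins, so $r(x,y)=\operatorname{sign}(y-x)$. In the game of Sion and Wolfe [24], also on $[0,1]^2$, the reward is $-1$ if $x<y<x+\frac12$, it is $0$ if $y\in\{x,x+\frac12\}$, and it is $1$ otherwise. Its classical maxmin is $1/3$ and its classical minmax is $3/7$.

**Proposition 6.1.** *The logit values of these two games are*

$$V_{\rm Downs}(\theta)=\begin{cases}1-\theta,&\theta\le1,\\[2pt] \frac1\theta-1,&\theta\ge1,\end{cases}\qquad V_{\rm SW}(\theta)=\begin{cases}1-\theta,&\theta\le\frac13,\\[2pt] \frac12-\frac\theta4+\frac1{12\theta},&\frac13\le\theta\le1,\\[2pt] \frac1{3\theta},&\theta\ge1.\end{cases}$$

The proof is in Appendix D. Thus a candidate with half the noise of her rival wins three quarters of the elections in the long run, although both noise levels tend to zero. Equally noisy learners in the Sion–Wolfe game obtain the average reward $1/3$.

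The next example shows that the limit of the beliefs can lie outside the usual solution concepts. Two bidders compete in an all-pay auction for a prize worth $1$, with bids capped at $\kappa\in(0,1)$, as in Che and Gale [7]. Logit equilibria of all-pay auctions were first studied by Anderson et al. [1]. Up to terms which a bidder cannot influence, this is the zero-sum game $r(x,y)=\frac12\operatorname{sign}(x-y)-x+y$ on $[0,\kappa]^2$.

**Proposition 6.2.** *If both bidders use the same slow schedule* $\eta_n\to0$, *then almost surely both beliefs converge weakly to the law of* $\min\{U,\kappa\}$, *where* $U$ *is uniform on* $[0,1]$. *This profile is not a Nash equilibrium under any rule for allocating the prize at ties.*

**Proof.** By symmetry $v(\eta,\eta)=0$. Let $\nu=\bar\pi^2_n$ have distribution function $F_n$, and put $u(x)=F_n(x)-x$ and $M_n=\eta_n\log\int e^{u/\eta_n}d\lambda^1$. Since $r(\nu,\nu)=0$, we have $r(\cdot,\nu)=u-\int u\,d\nu$. Proposition 4.2 therefore gives

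$$M_n-\int u\,d\nu+\eta_nH(\nu)\to0.$$

By (2.1), $\int\max\{u,M_n\}\,d\nu-\eta_nH(\nu)\le M_n+\eta_n\log2$. Adding these relations gives $\int(M_n-u)_+\,d\nu\to0$. If $X_n$ has law $\nu$, then $U_n=F_n(X_n)$ is uniform on $[0,1]$, and we have shown that

$$\mathbb E(M_n+X_n-U_n)_+\to0.\tag{6.1}$$

As $X_n\ge0$, this forces $\limsup M_n\le0$. Integrating only over an interval $[x,x+\delta]\subset[0,\kappa]$ gives

$$M_n\ge F_n(x)-x-\delta+\eta_n\log(\delta/\kappa).$$

Taking $x=0$ shows that $M_n\to0$. The same inequality then shows that $\limsup F_n(x)\le x$ for $x<\kappa$. Also (6.1) becomes $\mathbb E(X_n-U_n)_+\to0$, which gives $\liminf F_n(x)\ge x$. Convergence of $\sigma^2_n$ follows from (2.2), and the argument for $\sigma^1_n$ is the same.

In the limit profile, bids below the cap have probability $\kappa$ and earn $0$. One of the bidders receives at least half of the prize in a tie at the cap, and so earns at least $(1-\kappa)/2>0$ by bidding $\kappa$. □

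In particular the limit is not an equilibrium with an endogenous sharing rule in the sense of [22].

Our last example shows that some hypothesis such as tameness is needed in Theorem 4.4. Define $\phi(0)=0$ and, for $s\ge0$,

$$\phi(e^{-s})=e^{-sp(s)},\qquad p(s)=3+\sin\log\log(e+s).\tag{6.2}$$

Since $p\ge2$ and $1\le(sp(s))'\le5$, the function $\phi$ is an increasing $C^1$ bijection of $[0,1]$.

**Proposition 6.3.** *Let* $r(x,y)=\operatorname{sign}(y-\phi(x))$ *on* $[0,1]^2$, *and let both players use the same slow schedule* $\eta_n\to0$. *Almost surely every point of* $[\frac12,\frac34]$ *is a limit point of* $\rho_n$.

The proof is in Appendix D.

## 7. Discussion

Every tame zero-sum game has a well defined long-run reward under stochastic fictitious play with slowly vanishing noise, once the ratio of the noise levels is given. For polynomially tame games, Corollary 3.6 and Theorem 3.8 also give a behavioural meaning to the failure of the minimax theorem. The following three statements are equivalent: the game has no essential value; the long-run reward depends on the noise ratio; the players' entropy costs do not vanish with the noise.

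The logit value does not depend on the choice of the uniform distribution as reference measure. Replacing $\lambda^i$ by a measure whose density is bounded above and away from zero changes $H$ by a bounded amount, and so changes $v(\alpha,\beta)$ by $O(\alpha+\beta)$.

Two questions remain open. We do not know whether the average reward converges in games without an essential value when the noise decays like a power of $n$. Nor do we know whether the genericity in Theorem 5.3 can be removed for semi-algebraic rewards.

## Appendix A. Proofs of Propositions 2.2 and 4.1

**Proof of Proposition 2.2.** The probability densities bounded by $\exp\{2/\min(\alpha,\beta)\}$ form a convex, weakly compact subset of $L^2(\lambda^i)$. On this set $H$ is convex and norm continuous, hence weakly lower semicontinuous. The reward is linear and weakly continuous in each argument. By Sion's minimax theorem [23], the perturbed reward has a saddle point $(\mu^*,\nu^*)$ on these sets. They contain all logit responses, so $(\mu^*,\nu^*)$ is a logit equilibrium, and $\underline G_{\alpha,\beta}(\mu^*)=\overline G_{\alpha,\beta}(\nu^*)=v(\alpha,\beta)$. By (2.1),

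$$\underline G_{\alpha,\beta}(\mu)\le r(\mu,\nu^*)+\beta H(\nu^*)-\alpha H(\mu)=v(\alpha,\beta)-\alpha\,\mathrm{KL}(\mu|\mu^*),$$

and similarly for $\overline G_{\alpha,\beta}$. Any logit equilibrium $(\mu,\nu)$ has $\underline G_{\alpha,\beta}(\mu)=\overline G_{\alpha,\beta}(\nu)$, so these inequalities give uniqueness. □

**Proof of Proposition 4.1.** Take $i=1$, and write $\eta_n,\gamma,\pi_n,\lambda$ for the objects belonging to Player 1. Put

$$T_n=(n+c)\eta_n,\qquad R_n=(n+c)\,r(\cdot,\sigma^2_n),\qquad W_n=T_n\log\int e^{R_n/T_n}d\lambda=(n+c)S^1_{\eta_n}(\sigma^2_n).$$

Then $R_{n+1}=R_n+r(\cdot,x^2_{n+1})$ and $T_n\to\infty$. Moreover

$$\Delta_n:=T_{n+1}-T_n=\eta_{n+1}-(n+c)(\eta_n-\eta_{n+1})=(1-\gamma+o(1))\eta_n,$$

and $0\le\Delta_n\le\eta_n$ for large $n$.

Let $p_n=\exp\{(R_n-W_n)/T_n\}$ be the density of $\pi_n$, and let $\xi=R_{n+1}/T_{n+1}-\log p_n$. Then $W_{n+1}=T_{n+1}\log\int e^\xi d\pi_n$, while

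$$T_{n+1}\int\xi\,d\pi_n=W_n+r(\pi_n,x^2_{n+1})-\Delta_nH(\pi_n).$$

Up to an additive constant, $T_{n+1}\xi$ equals $r(\cdot,x^2_{n+1})-(\Delta_n/\eta_n)\,r(\cdot,\sigma^2_n)$. So for large $n$ the function $\xi$ takes values in an interval of length $4/T_{n+1}$. Jensen's inequality and Hoeffding's lemma give

$$0\le W_{n+1}-W_n-r(\pi_n,x^2_{n+1})+\Delta_nH(\pi_n)\le2/T_{n+1}.$$

We sum these inequalities and divide by $n$. The terms $r(\pi_k,x^2_{k+1})-r(x^1_{k+1},x^2_{k+1})$ are bounded martingale differences, and $\eta_kH(\pi_k)\le2$. Hence, almost surely,

$$S^1_{\eta_n}(\sigma^2_n)=\rho_n-(1-\gamma)K^1_n+o(1).$$

It remains to replace $\sigma^2_n$ by $\bar\pi^2_n$. Fix $\varepsilon>0$ and let

$$B_n=\Big\{x:\Big|\sum_{k=0}^{n-1}\big(r(x,x^2_{k+1})-r(x,\pi^2_k)\big)\Big|>n\varepsilon\Big\}.$$

Azuma's inequality and Fubini's theorem give $\mathbb E\lambda(B_n)\le2e^{-n\varepsilon^2/8}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\lambda(B_n)\le e^{-n\varepsilon^2/16}$ for large $n$. Since $n\eta_n\to\infty$, it follows that $\lambda(B_n)e^{2/\eta_n}\to0$.

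Let $u,u'$ be the functions $r(\cdot,\sigma^2_n)$ and $r(\cdot,\bar\pi^2_n)$, in either order. For large $n$ they differ by at most $2\varepsilon$ outside $B_n$, and both are bounded by $1$. Therefore

$$\int e^{u/\eta_n}d\lambda\le\big(e^{2\varepsilon/\eta_n}+\lambda(B_n)e^{2/\eta_n}\big)\int e^{u'/\eta_n}d\lambda.$$

Thus $\limsup|S^1_{\eta_n}(\sigma^2_n)-S^1_{\eta_n}(\bar\pi^2_n)|\le2\varepsilon$. Let $\varepsilon\to0$ along a sequence. □

## Appendix B. Proof of Proposition 3.7

We may assume that $A^i\subset[0,1]^{m_i}$. We first construct a definable substitute for volume.

**Lemma B.1.** *For a definable family* $E_u\subset[0,1]^m$ *there is a definable function* $\omega\ge0$ *with* $\omega(u)^m\le\operatorname{vol}E_u\le m\,\omega(u)$.

**Proof.** Call a subset of $[0,1]$ *$w$-thick* if its length is at least $w$. Inductively, call a subset of $[0,1]^m$ $w$-thick if the set of first coordinates whose slices are $w$-thick has length at least $w$. By (T1) and induction, this is a definable condition on $(u,w)$.

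By Fubini's theorem and induction, a $w$-thick set has volume at least $w^m$, and a set which is not $w$-thick has volume at most $mw$. Take $\omega(u)=\sup\{w\in[0,1]:E_u\text{ is }w\text{-thick}\}$. □

Now let $r$ be a step function in a polynomially bounded structure. Put

$$D(y,y')=\{x\in A^1:r(x,y)\ne r(x,y')\},\qquad B(y,\delta)=\{y'\in A^2:\lambda^1(D(y,y'))\le\delta\}.$$

The sets $B(y,\delta)$ are Borel, and they are the closed balls of a pseudometric on $A^2$.

**Lemma B.2.** *There are an integer* $N$ *and a set* $Y$ *with* $\lambda^2(Y)=1$ *such that* $\lambda^2(B(y,\delta))\ge\delta^N$ *for all* $y\in Y$ *and* $0<\delta\le1/2$.

**Proof.** Let $Y=\{y:\lambda^2(B(y,\delta))>0\text{ for all }\delta>0\}$. By (T2)(b), applied to each level set of $r$, the pseudometric is totally bounded. So for each $\delta$ we can cover $A^2$ by finitely many Borel sets of diameter at most $\delta$.

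Almost every $y$ lies in a non-null member of this cover, and that member is contained in $B(y,\delta)$. Hence $\lambda^2(Y)=1$. If $y\in Y$, then $B(y,\delta)$ meets a non-null member, and that member is contained in $B(y,2\delta)$. Hence

$$\inf_{y\in Y}\lambda^2(B(y,\delta))>0\quad\text{for every }\delta>0.\tag{B.1}$$

Let $\omega_1(y,y')$ be the function given by Lemma B.1 for the family $D(y,y')$, and let $M=m_1/\operatorname{vol}A^1$. The definable family $B'(y,\delta)=\{y'\in A^2:\omega_1(y,y')\le\delta/M\}$ satisfies

$$B\big(y,(\delta/M)^{m_1}\big)\subset B'(y,\delta)\subset B(y,\delta).$$

Let $\omega_2(y,\delta)$ be the function given by Lemma B.1 for $B'$. Then $Y=\{y:\omega_2(y,\delta)>0\text{ for all }\delta>0\}$, so $Y$ is definable. The function $\chi(\delta)=\inf_{y\in Y}\omega_2(y,\delta)$ is therefore definable, and it is positive by (B.1).

Polynomial boundedness, applied to $t\mapsto1/\chi(1/t)$, gives $\chi(\delta)\ge\delta^{N'}$ for some $N'$ and all small $\delta$. For these $\delta$ and all $y\in Y$ we get $\lambda^2(B(y,\delta))\ge\delta^{m_2N'}$. As the balls increase with $\delta$, a larger exponent works for all $\delta\le1/2$. □

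**Proof of Proposition 3.7.** By symmetry take $i=2$. A uniform change of $\varepsilon$ in $r$ changes $S^2_0$ and $S^2_\eta$ by at most $\varepsilon$, so we may assume that $r$ is a step function. We may also assume that $\varepsilon\le1$ and $H(\sigma)<\infty$. Put $\ell=2(1+H(\sigma))/\varepsilon$.

If $\lambda^1(D)\le e^{-\ell}$, then (2.1) with $u=\ell\mathbf 1_D$ and $\eta=1$ gives $\ell\sigma(D)\le H(\sigma)+\log2$, so $\sigma(D)\le\varepsilon/2$. Hence $r^2(y',\sigma)\ge r^2(y,\sigma)-\varepsilon$ for all $y'\in B(y,e^{-\ell})$. For $y\in Y$, integrating over this ball and using Lemma B.2 gives

$$S^2_\eta(\sigma)\ge r^2(y,\sigma)-\varepsilon-\eta N\ell.$$

Take the essential supremum over $y$, and put $C_\varepsilon=2N/\varepsilon$. □

## Appendix C. Proof of Lemma 5.1

Take $i=1$. By approximation and linearity we may assume that $r(x,\cdot)=\mathbf 1_{C_x}$ for a definable family $C_x\subset A^2$. Choose $d$ so that (T2) holds for this family and for the family of sets $C_x\triangle C_{x'}$. Put

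$$q=2d+2,\qquad D_n=e^{2/\beta_n},\qquad N=N_n=\lceil(nD_n)^2\rceil=e^{o(n)}.$$

Call a set $C_x\triangle C_{x'}$ *small* if its $\lambda^2$-measure is at most $1/N$. We claim that almost surely, for large $n$, no small set contains $q$ of the actions $x^2_1,\dots,x^2_n$.

Let $P$ be the probability that $q$ independent uniform points lie in a common small set. Draw $q+N$ independent uniform points, and condition on the first $q$. If they lie in a small set, then by Markov's inequality that set contains at most one of the other points with probability at least $1/2$. So with probability at least $P/2$, the first $q$ points lie in a subset of size at most $q+1$ which is cut out by a small set. By (T2)(a), at most $(q+1)(q+N)^d$ of the $q$-element subsets have this property. Exchangeability gives

$$P\le2(q+1)(q+N)^d\Big/\binom{q+N}{q}=O(N^{d-q}).$$

Each of the first $n$ actions has conditional density at most $D_n$, so any $q$ of them have joint density at most $D_n^q$. The claim therefore fails at time $n$ with probability at most $(nD_n)^qP=O(1/N)=O(n^{-2})$. The Borel–Cantelli lemma proves the claim.

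By (T2)(b), the family $C_x$ has a deterministic $1/N$-net with $e^{o(n)}$ members. Azuma's inequality, a union bound and the Borel–Cantelli lemma show that $\sigma^2_n-\bar\pi^2_n\to0$ uniformly on these nets, almost surely. Every $C_x$ differs from a member of the net by a small set $E$. Finally $\bar\pi^2_n(E)\le D_n/N\to0$, and by the claim $\sigma^2_n(E)\le(q+c)/(n+c)\to0$. □

## Appendix D. Calculations for the examples

Fix $\eta>0$. Suppose that an action set is, up to a null set, a union of $J$ disjoint regions of equal measure. Suppose also that each action $z$ has a *depth* $t(z)\ge0$ such that $t/\eta$ is standard exponential under the uniform distribution on each region.

To *aim at depth* $T$ in a region is to draw uniformly from its actions of depth greater than $T$. The realised depth is $T+\eta\xi$, with $\xi$ standard exponential. We use two estimates.

**(D1)** If $\pi$ aims at a random depth $T$ in a random region, then $\eta H(\pi)\le\mathbb ET+\eta\log J$. This follows from the convexity of $H$.

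**(D2)** If $r^i(z,\sigma)\le M+a\,t(z)$ for almost all $z$, with $M\ge-1$ and $a>0$, then

$$S^i_{a\eta}(\sigma)\le M+a\eta\log\big(1+2/(a\eta)\big).$$

Indeed $r^i(z,\sigma)\le M+\min\{a\,t(z),2\}$, and $\mathbb Ee^{\min\{\xi,L\}}=1+L$.

**Lemma D.1.** *Let* $r(x,y)=\operatorname{sign}(y-\phi(x))$ *on* $[0,1]^2$, *where* $\phi(e^{-s})=e^{-sp(s)}$ *for a Borel function* $p$ *with values in* $[1,4]$. *Let* $\eta\to0$ *along a sequence for which* $p(s/\eta)$ *tends to a constant* $p_*$, *locally uniformly in* $s>0$. *If* $\tau:=a/(bp_*)\le1$, *then* $v(a\eta,b\eta)\to1-\tau$ *along this sequence.*

**Proof.** Use one region, with depths $s=\eta\log(1/x)$ and $t=\eta\log(1/y)$. Player 1 wins when $\psi(s):=sp(s/\eta)>t$, and $\psi(s)\to p_*s$ uniformly on bounded sets.

Let $\mu$ aim at a depth which is uniform on $[0,2/(bp_*)]$. The law of $\psi(s)$ then tends to the uniform law on $[0,2/b]$, so $r(\mu,y)\ge1-bt-o(1)$ uniformly in $y$. By (D1) and (D2), $\underline G_{a\eta,b\eta}(\mu)\ge1-\tau-o(1)$.

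Let $\nu$ aim, with probability $\tau$, at a depth which is uniform on $[0,2/b]$, and otherwise at depth $0$. Against a depth $s\le2/a$ it wins with probability at least $\tau(1-b\psi(s)/2)=\tau-as/2-o(1)$. So $r(x,\nu)\le1-2\tau+as+o(1)$, and this bound is trivial for $s>2/a$. By (D1) and (D2), $\overline G_{a\eta,b\eta}(\nu)\le1-2\tau+\tau+o(1)$. □

**Proof of Proposition 6.3.** For $p$ as in (6.2), $p(s/\eta)-p(1/\eta)\to0$ locally uniformly in $s>0$. The sequence $\log\log(e+1/\eta_n)$ tends to infinity with vanishing increments. So each $p_*\in[2,4]$ is the limit of $p(1/\eta_n)$ along a deterministic subsequence.

Along that subsequence, Lemma D.1 gives the hypothesis of Lemma 3.5 on $v$, with $F(a)=1-a/p_*$. On the event of Proposition 4.2 it follows, as in Theorem 4.4, that $\rho_n\to1-1/p_*$ along the subsequence. □

**Proof of Proposition 6.1.** For the Downsian game and $\theta\le1$, apply Lemma D.1 with $p\equiv1$. Exchanging the players gives $V(\theta)=-V(1/\theta)$, which covers $\theta\ge1$.

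For the Sion–Wolfe game take as regions the four quarters I, II, III, IV of $[0,1]$, in increasing order. Give an action at distance $\delta$ from $\{0,\frac12,1\}$ the depth $\eta\log(1/(4\delta))$. If $x$ has depth $s$ and $y$ has depth $t$, the following table shows when Player 2 wins.

| | $y\in$ I | $y\in$ II | $y\in$ III | $y\in$ IV |
|---|---|---|---|---|
| $x\in$ I | $s>t$ | always | $s<t$ | never |
| $x\in$ II | never | $s<t$ | always | $s>t$ |
| $x\in$ III | never | never | $s>t$ | always |
| $x\in$ IV | never | never | never | $s<t$ |

We specify a strategy by the probability of each region and by its *tail*. The tail at $t\ge0$ is the probability of choosing that region and aiming deeper than $t$. The tail of the realised depth is at least as large.

*Lower bound.* Let $f,h\ge0$ with $3f+h\le1$. Put $w=(1-f-h)/2\ge f$ and $P(t)=(f-t/2)_+$. Let $\mu$ choose I, II, IV with probabilities $w$, $f$, $w+h$, and with tails $P(t)$, $P(t)$, $P(t)+(h-t/2)_+$. The mean aimed depth is $3f^2+h^2$. Region II has total probability $P(0)$, so its realised tail is at most $P(t)+\eta/2$.

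By the table, an action $y$ of depth $t$ in I, II, III, IV wins with probability at most

$$w,\qquad w+f-P(t),\qquad w-P(t)+f,\qquad w+h-(h-t/2)_++\eta/2,$$

respectively. Each of these is at most $w+(t+\eta)/2$. So $r^2(y,\mu)\le2w-1+\eta+t$, and (D1) and (D2) give

$$V(\theta)\ge f+h-\theta(3f^2+h^2).\tag{D.3}$$

*Upper bound.* Let $0\le u\le\frac12$. Put $Q(s)=(u-\theta s/2)_+$ and $R(s)=(Q(s)-\frac13)_+\le\frac16$. Let $\nu$ choose II, III, IV with probabilities $\frac13$, $\frac23-u$, $u$, and with tails $2R$, $R$, $Q$. The mean aimed depth is $(u^2+3(u-\frac13)_+^2)/\theta$. Region IV has total probability $Q(0)$, so its realised tail is at most $Q(s)+\theta\eta/2$.

An action $x$ of depth $s$ in I, II, III, IV loses with probability at least

$$\tfrac13+R(s),\qquad2R(s)+\tfrac23-Q(s)-\theta\eta/2,\qquad u,\qquad Q(s),$$

respectively. Since $R\ge Q-\frac13$, each of these is at least $Q(s)-\theta\eta/2$. So $r(x,\nu)\le1-2u+\theta\eta+\theta s$, and (D1) and (D2) give

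$$V(\theta)\le1-2u+\frac{u^2+3(u-\frac13)_+^2}{\theta}.\tag{D.4}$$

Finally choose

$$(f,h,u)=\begin{cases}(0,\ 1,\ \theta),&\theta\le\frac13,\\[2pt] \big(\frac{3\theta-1}{12\theta},\ \frac{1+\theta}{4\theta},\ \frac{1+\theta}4\big),&\frac13\le\theta\le1,\\[2pt] \big(\frac1{6\theta},\ \frac1{2\theta},\ \frac12\big),&\theta\ge1.\end{cases}$$

In each case the right sides of (D.3) and (D.4) both equal the stated value of $V_{\rm SW}(\theta)$. □
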